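# Deep XOR-CD: Optimal Learning of Constrained Energy-Based Models with an NP Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

XOR-CD (Ding et al., 2021) trains exponential families over hard constraints with an NP oracle and leaves deep generative models open. We show that an NP oracle suffices to learn every constrained energy-based model whose weights are computed by a circuit. For $d$ parameter bits and $n$-bit structures, our polynomial-time algorithm generates only valid structures and has log-loss regret $O(d+dn/\log B)$ against the globally best parameter, where $B$ governs the running time. No convexity, mixing or realizability is assumed, and the data and constraints may be adversarial. On independent data the algorithm attains the minimax squared Hellinger rate. A batch variant converges geometrically to the optimal likelihood with a small ensemble of networks, although finding the best single network is $\Sigma_2^p$-hard. For learners with black-box access to the model, we prove that the factor $n/\log B$ is necessary. We also prove that these learners cannot learn an implicit generator conditioned on constraints, unless their budget is polynomially related to the cost of rejection sampling.

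## 1. Introduction

A generative model of delivery routes or protein alignments has to obey hard constraints and also reproduce the preferences found in the data. Ding et al. (2021) proposed to meet both demands by drawing the negative samples of contrastive divergence with a constraint solver. Their analysis uses the concavity of the exponential family likelihood, and they name deep models as future work.

An NP oracle can minimize a nonconvex loss, so this extension may look immediate. The obstacle is the partition function. Suppose a neural network scores routes. A parameter is good if the observed routes score well and *no* unobserved route scores far better. Searching for such a parameter involves two alternating quantifiers, and an NP oracle supplies one. The Bayesian posterior has the same difficulty, because each parameter carries its own intractable normalizer.

We present Deep XOR-CD, which never computes these normalizers. Negative samples certify *lower* bounds on all partition functions at once, and we show that lower bounds are enough. Our contributions are the following.

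1. **Global guarantees for deep models.** With $T$ training points, the algorithm has excess Kullback–Leibler (KL) risk $O((d+dn/\log B)/T)$. With another step size, it attains the optimal squared Hellinger rate $d/T$. Both bounds cover conditional and misspecified models (Theorems 2 and 3).
2. **Linear convergence.** A batch variant comes within $\varepsilon$ of the optimal log likelihood using $O((1+n/\log B)\log(n/\varepsilon))$ networks. For black-box learners this number is optimal up to the last factor (Theorems 4 and 6).
3. **A tight tradeoff between time and data.** For black-box learners with solver budget $S$, the minimax KL risk is $\Theta(dn/(T\log S))$, whereas unlimited computation gives $O(d/T)$ (Theorem 5).
4. **A limit to the approach.** If the model is a GAN-style generator conditioned on the constraints, such learners fail even with polynomially many samples (Theorem 7).

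The results are theoretical. The polynomials have high degree, and our oracle calls range over network weights as well as structures.

## 2. Preliminaries

We write $\log$ for the base 2 logarithm and $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

### 2.1. Constrained Energy-Based Models

An *instance* $s$ consists of two Boolean circuits. One decides a nonempty set $\mathcal X\subseteq\{0,1\}^n$ of valid structures. The other computes a weight $w_\theta(x)\in\{0,\dots,2^b\}$ from $\theta\in\{0,1\}^d$ and $x$, with $w_\theta=0$ outside $\mathcal X$. The size $|s|$ is at least $n$, $d$ and $b$. The model is

$$P_\theta(x\mid s)=w_\theta(x)/Z_\theta,\qquad Z_\theta=\sum_x w_\theta(x),$$

with $P_\theta\equiv0$ if $Z_\theta=0$. We omit $s$ when it is fixed.

After rounding, this covers $w_\theta=e^{-E_\theta}$ for any finite-precision network with polynomially bounded output. It also covers autoregressive models restricted to $\mathcal X$. In conditional problems such as alignment, $s$ encodes the input, so $\mathcal X$ and every $Z_\theta$ change from one example to the next.

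### 2.2. Contrastive Divergence Learning

Contrastive divergence (Hinton, 2002) alternates a positive phase on the data with a negative phase on samples from the current model. XOR-CD uses a sampler that is accurate within a fixed factor $\delta$ (Ermon et al., 2013).

A fixed factor alone does not give vanishing error. For $P_\theta(x)\propto e^{\theta x}$ on $\{0,1\}$, sampling from $P_{\theta+\ln\delta}$ meets the guarantee and shifts the stationary point by $\ln\delta$. We therefore use the more accurate samplers below, and we do not rely on the convergence theorem of Ding et al.

### 2.3. Sampling and Counting by Hashing

**Theorem 1.** *(Stockmeyer, 1985; Jerrum et al., 1986; Bellare et al., 2000) Let a circuit $h$ compute a nonnegative integer function with $\sum_x h(x)>0$. Randomized algorithms with an NP oracle do the following in time $\mathrm{poly}(|h|,1/\eta,\log(1/\gamma))$.*

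*(a) Estimate $\sum_x h(x)$ to relative error $\eta$, with probability at least $1-\gamma$.*

*(b) Report failure with probability at most $\gamma$, and otherwise output $x$ with probability exactly proportional to $h(x)$.*

*Both statements hold relative to any oracle.*

The weighted statement follows from the usual one by counting or sampling pairs $(x,i)$ with $1\le i\le h(x)$. It extends to rational weights with a common denominator of polynomial length. If hashing is restricted to XOR constraints, (b) holds up to any inverse-polynomial total variation error. That suffices below for inverse-polynomial $\gamma$, because we make polynomially many calls.

## 3. Deep XOR-Contrastive Divergence

In round $t=1,\dots,T$, the learner receives $s_t$, announces a distribution $Q_t$ on its valid structures, and observes a valid $x_t$. All instances share $n$, $d$ and $b$.

Deep XOR-CD keeps a distribution $W_t$ over parameters. It takes an integer clipping level $B\ge2$ and a step size $\alpha=1/a$, where $a\ge2$ is an integer. Put $\eta=1/(20T)$ and $\tau=\eta2^{-n}$.

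**Algorithm 1** Deep XOR-CD

1. Let $W_1$ be uniform on $\{0,1\}^d$.
2. For $t=1,\dots,T$:
   - *Negative phase.* Compute $(Q_t,r)=\mathrm{Normalize}(s_t,W_t)$ and announce $Q_t$.
   - *Positive phase.* Observe $x_t$ and set $W_{t+1}(\theta)\propto W_t(\theta)\,(1-\alpha+\alpha r_\theta(x_t))$.

**Algorithm 2** $\mathrm{Normalize}(s,W)$

Start with the level function $\lambda\equiv0$. Write $u_\theta(x)=w_\theta(x)(1+\eta)^{-\lambda(\theta)}$. Repeat:

1. Draw fresh $\theta_1,\dots,\theta_K$ from $W$.
2. For $x\in\mathcal X$, let $q(x)$ be the least positive multiple of $\tau$ with
$$\frac1K\sum_{j=1}^K\min\{u_{\theta_j}(x)/q(x),\,B\}\le1.\tag{1}$$
Put $r_\theta(x)=\min\{u_\theta(x)/q(x),B\}$, $M=\sum_{x\in\mathcal X}q(x)$ and $Q=q/M$.
3. Estimate $M$ to relative error $\eta/4$. If the estimate is at most $1+8.5\eta$, return $(Q,r)$.
4. Draw $y_1,\dots,y_L$ from $Q$. Increase $\lambda(\theta)$ by one for every $\theta$ with $\frac1L\sum_i r_\theta(y_i)\ge1-4\eta$.

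The functions $\lambda$, $q$, $r$ and the unnormalized weights of $W_t$ are stored as circuits. Section A.2 specifies $K$, $L$ and the handling of failures. The announced model is represented by $q$. Evaluating it takes $K$ network evaluations and no oracle call.

### 3.1. Competing with the Global Optimum

Define $\psi(\rho)=\ln(1-\alpha+\alpha\min\{\rho,B\})$.

**Theorem 2.** *(main) Algorithm 1 runs in time $\mathrm{poly}(\max_t|s_t|,T,B,a,\log(1/\gamma))$ with an NP oracle. For any adaptively chosen instances and data, with probability at least $1-\gamma$, every $\theta$ satisfies*

$$\sum_{t=1}^T\psi\!\left(\frac{P_\theta(x_t\mid s_t)}{Q_t(x_t)}\right)\le d\ln2+\frac12.\tag{2}$$

*If $B\ge\max\{n^2,36T\}$ and $a=\lceil2+2n/\log B\rceil$, then on the same event*

$$\max_\theta\sum_{t=1}^T\ln P_\theta(x_t\mid s_t)-\sum_{t=1}^T\ln Q_t(x_t)\le\Big(d+\frac12\Big)\Big(3+\frac{2n}{\log B}\Big).\tag{3}$$

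The argument treats $(1+\eta)^{\lambda(\theta)}$ as a lower bound on $Z_\theta$, so that $u_\theta\ge P_\theta$. Equation (1) makes $q$ a clipped average of the $u_\theta$. If $q$ has mass at most about one, it can stand in for the Bayesian predictive distribution. If its mass is larger, its own samples prove that a noticeable $W$-fraction of the lower bounds can be raised. Clipping is what makes this fraction noticeable. Without it, the excess mass could come from exponentially rare parameters. Full proofs of all results are in the supplementary materials.

Now suppose the pairs $(s_t,x_t)$ are independent draws from a distribution $D$ on instances of bounded size. Let $D_s$ be the law of $x$ given $s$. On a new instance $s$, predict with the distribution $\widehat Q$ returned by $\mathrm{Normalize}(s,W_t)$ for a uniformly random $t\le T$.

**Theorem 3.** *Take $\gamma$ to be a sufficiently small inverse polynomial. With $B$ and $a$ as in (3),*

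$$\mathbb E\,\mathrm{KL}(D_s\|\widehat Q)\le\min_\theta\mathbb E\,\mathrm{KL}(D_s\|P_\theta(\cdot\mid s))+\frac{d+1}{T}\Big(3+\frac{2n}{\log B}\Big).$$

*With $B=5$ and $a=2$,*

$$\mathbb E\,H^2(D_s,\widehat Q)\le42\min_\theta\mathbb E\,H^2(D_s,P_\theta(\cdot\mid s))+\frac{8(d+1)}{T}.$$

The rate $d/T$ is the classical minimax rate for families of $2^d$ distributions, even with unlimited computation.

### 3.2. Linear Convergence with Few Networks

Fix one instance and valid data $x_1,\dots,x_N$. Let $l(Q)=\frac1N\sum_i\ln Q(x_i)$ and $OPT=\max_\theta l(P_\theta)$. Given $\varepsilon\in(0,1)$ and an integer $B\ge\max\{36,(n/\varepsilon)^2\}$, set

$$a=\lceil2+2n/\log B\rceil,\qquad\alpha=1/a,\qquad\eta=1/\lceil3a/\varepsilon\rceil,\qquad k_*=\lceil a\ln(n/\varepsilon)\rceil.$$

**Algorithm 3** Batch Deep XOR-CD

Start from $g_0=\mathbf 1_{\mathcal X}$, and write $Q_k\propto g_k$. For $k=0,\dots,k_*-1$:

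1. Draw $y_1,\dots,y_L$ from $Q_k$.
2. A candidate is a pair $(\theta,c)$, where $c\in[0,2^nB^k]$ is a multiple of $\eta2^{-(k+n+b)}$. Its ratio on $\mathcal X$ is $r=\min\{cw_\theta/g_k,B\}$.
3. Among candidates with $\frac1L\sum_j r(y_j)\le1+\eta$, maximize $\prod_i(1-\alpha+\alpha r(x_i))$.
4. Set $g_{k+1}=(1-\alpha)g_k+\alpha\min\{cw_\theta,Bg_k\}$.

**Theorem 4.** *Algorithm 3 runs in time $\mathrm{poly}(|s|,N,B,\log(1/\gamma))$ with an NP oracle. With probability at least $1-\gamma$, for all $k\le k_*$,*

$$OPT-l(Q_k)\le n(1-\alpha)^k+\varepsilon.$$

*In particular, $Q_{k_*}$ is within $2\varepsilon$ of $OPT$ and consists of $k_*$ networks, regardless of $N$.*

### 3.3. Matching Lower Bounds

If $\mathrm P=\mathrm{NP}$, the polynomial hierarchy collapses and these problems become easy. Our unconditional lower bounds therefore concern black-box learners. Let $\mathcal X=\{0,1\}^n$, and view $w$ as a table whose rows are indexed by $\theta$.

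A *query of width $S$* is an ordered list, of any length, of terms. Each term is a conjunction of at most $S$ conditions of the form "$w_\theta(x)=v$". The answer is the first true term, or "none". This includes any satisfiability or optimization call on a circuit containing $S$ copies of the network.

An *$S$-bounded learner* sees the data, computes without limit, and makes at most $S$ queries of width $S$. It outputs one of two objects, each of which may make $S$ such queries per use:

- a *scorer*, which deterministically computes $g(x)\ge0$ and represents $Q\propto g$;
- a *generator*, which draws a sample from $Q$.

Below, $C$ and $c$ are sufficiently large and sufficiently small absolute constants.

**Theorem 5.** *Let $T\ge d$, $S\ge\max\{T,n,2\}$ and $n,d\ge C\log S$. For every $S$-bounded learner there are a table with entries at most $2T$ and a parameter $\theta^*$ such that, given $T$ independent samples from $P_{\theta^*}$,*

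$$\mathbb E\,\mathrm{KL}(P_{\theta^*}\|Q)\ge\frac{c\,dn}{T\log S}\ \text{ for scorers},\qquad \mathbb E\,\mathrm{KL}(P_{\theta^*}\|Q)\ge\frac{c\,d\min\{n,d\}}{T\log S}\ \text{ for generators}.$$

*If also $S\ge(ndbT)^C$, both rates are achieved up to constant factors on all tables with entries at most $2^b$.*

The use of an ensemble is also necessary.

**Theorem 6.** *(a) Suppose a randomized polynomial-time algorithm with an NP oracle finds $\theta$ with $l(P_\theta)\ge OPT-1$, with probability $2/3$ on every input. Then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

*(b) Let $S\ge\max\{n,d,2\}$ and $n,d\ge C\log S$. Suppose an $S$-bounded learner outputs $Q(x)\propto\Psi(w_{\theta_1}(x),\dots,w_{\theta_R}(x))$, with $\Psi$ and $\theta_1,\dots,\theta_R$ of its choice and $R\le cn/\log S$. Then on some input, $OPT-l(Q)\ge n/4$ with probability at least $1/2$.*

### 3.4. Constraints Obstruct Implicit Generators

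An implicit model $G_\theta$ maps a random seed to a valid structure or to an invalid output $\bot$. Let $P_\theta$ be its output law conditioned on validity. Its *validity rate* is the probability of a valid output.

If the target has validity rate at least $v$, learning takes time polynomial in $1/v$. To see this, retry the generator $\lceil v^{-1}\ln(2T)\rceil$ times, which gives a normalized model. Its Bayesian posterior can be sampled by applying Theorem 1 to the parameters and seeds that reproduce the data. The resulting generator has KL risk $O(d/T)$.

The next theorem shows that the solver cannot improve on this by more than a polynomial. Queries now refer to the table of $G$.

**Theorem 7.** *Let $S\ge\max\{T,2\}$ and $n,d\ge C\log S$. For every $S$-bounded learner that outputs a generator, there are an implicit model with all validity rates at least $1/(64S^4)$ and a parameter $\theta^*$ such that, given $T$ samples from $P_{\theta^*}$,*

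$$\mathbb E\,\mathrm{TV}(P_{\theta^*},Q)\ge1-1/S.$$

## 4. Related Work

Convergence guarantees for contrastive divergence have centered on exponential families (Jiang et al., 2018; Ding et al., 2021; Glaser et al., 2024). Some oracle is needed for general models, because learning to generate is cryptographically hard (Kearns et al., 1994; Risteski & Vuong, 2026). For normalized models, prediction by inverting the generator goes back to Impagliazzo & Levin (1990). Bshouty et al. (1996) learn circuits by sampling consistent hypotheses with an NP oracle and voting, and Equation (1) is a weighted analogue of that vote. Murray et al. (2006) study posteriors with unknown normalizers by Markov chain methods.

The closest results are those of De et al. (2015) and Kalavasis et al. (2026). Both learn the uniform distribution on the satisfying assignments of an unknown concept, in total variation, from realizable independent data. Both treat the learner's own samples as negative examples, an idea we share. The second paper intersects $O(n)$ concepts, or $O(n/\log(1/p))$ concepts when the base learner needs only a fraction $p$ of its negative examples. Our results allow arbitrary weights, misspecification, changing constraints and adversarial data. They also control the log likelihood, with matching upper and lower rates.

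Algorithm 3 belongs to the tradition of boosted density estimation (Li & Barron, 1999; Grover & Ermon, 2018; Cranko & Nock, 2019). Cranko and Nock obtain geometric rates under weak learning and dominance assumptions, which Theorem 4 does not need. Treating the normalizer as a free parameter comes from Gutmann & Hyvärinen (2010). The Hellinger analysis uses a bounded test statistic in the manner of Baraud et al. (2017) and Suresh (2021), and the conversion from regret to risk is standard (Yang & Barron, 1999). Our lower bounds combine a second-moment calculation with the classical method of preserving NP certificates while changing an oracle (Baker et al., 1975).

## 5. Conclusion

Solver-based contrastive learning extends to all constrained energy-based models computed by circuits. Unknown partition functions cost only a constant factor in Hellinger risk. For black-box learners, they cost a factor of order $n/\log S$ in KL risk. Implicit generators of low validity are beyond the reach of such learners. It remains open whether access to the code of a generator can overcome this last barrier.

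## References

Baker, T., Gill, J., and Solovay, R. Relativizations of the P =? NP question. *SIAM J. Comput.*, 1975.

Baraud, Y., Birgé, L., and Sart, M. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

Bellare, M., Goldreich, O., and Petrank, E. Uniform generation of NP-witnesses using an NP-oracle. *Inform. and Comput.*, 2000.

Bshouty, N., Cleve, R., Gavaldà, R., Kannan, S., and Tamon, C. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 1996.

Cranko, Z. and Nock, R. Boosted density estimation remastered. In *ICML*, 2019.

De, A., Diakonikolas, I., and Servedio, R. Learning from satisfying assignments. In *SODA*, 2015. arXiv:1211.1722.

Ding, F., Ma, J., Xu, J., and Xue, Y. XOR-CD: Linearly convergent constrained structure generation. In *ICML*, 2021.

Ermon, S., Gomes, C., Sabharwal, A., and Selman, B. Embed and project: Discrete sampling with universal hashing. In *NIPS*, 2013.

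Glaser, P., Huang, K. H., and Gretton, A. Near-optimality of contrastive divergence algorithms. In *NeurIPS*, 2024.

Grover, A. and Ermon, S. Boosted generative models. In *AAAI*, 2018.

Gutmann, M. and Hyvärinen, A. Noise-contrastive estimation. In *AISTATS*, 2010.

Hinton, G. Training products of experts by minimizing contrastive divergence. *Neural Comput.*, 2002.

Impagliazzo, R. and Levin, L. No better ways to generate hard NP instances than picking uniformly at random. In *FOCS*, 1990.

Jerrum, M., Valiant, L., and Vazirani, V. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

Jiang, B., Wu, T.-Y., Jin, Y., and Wong, W. H. Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.*, 2018.

Kalavasis, A., Li, S., and Zampetakis, M. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.

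Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. On the learnability of discrete distributions. In *STOC*, 1994.

Li, J. and Barron, A. Mixture density estimation. In *NIPS*, 1999.

Murray, I., Ghahramani, Z., and MacKay, D. MCMC for doubly-intractable distributions. In *UAI*, 2006.

Risteski, A. and Vuong, T.-D. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

Stockmeyer, L. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.

Suresh, A. T. Robust hypothesis testing and distribution estimation in Hellinger distance. In *AISTATS*, 2021.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

# Supplementary Materials

## A. Proofs of the Upper Bounds

### A.1. Removing the Clipping

**Lemma 1.** *Let $m\ge1$, $B\ge\max\{m^2,36\}$ and $a=1/\alpha=\lceil2+2m/\log B\rceil$. Then $\ln\rho\le a\psi(\rho)$ for $0\le\rho\le2^mB$.*

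*Proof.* For $\rho\le B$ this is concavity of the logarithm. For $\rho>B$, note that $a\le3+m/2\le\sqrt B$. Hence $\psi(\rho)\ge\ln(B/a)\ge\frac12\ln B$, and

$$a\psi(\rho)\ge(1+m/\log B)\ln B=\ln(2^mB).\qquad\square$$

### A.2. The Negative Phase

Let $J=B(n+b)/\eta^2$. We allow Algorithm 2 at most $J+1$ iterations. If it has not returned by then, or if a sampler reports failure, it returns the uniform distribution on $\mathcal X$ and $r\equiv1$.

**Lemma 2.** *Let $W$ be proportional to a function computed by a given circuit. For polynomial $K$ and $L$, Algorithm 2 runs in polynomial time with an NP oracle. With probability at least $1-\gamma$, its output satisfies the following for all $x\in\mathcal X$ and all $\theta$:*

*(i) $Q(x)\ge\tau/(1+9\eta)$;*

*(ii) $\mathbb E_{\theta'\sim W}\,r_{\theta'}(x)\le1+\eta$;*

*(iii) $r_\theta(x)\ge\min\{P_\theta(x)/Q(x),B\}/(1+9\eta)$.*

*Proof.* **Implementation.** Store the pairs $(y_i,q(y_i))$ from every iteration. Given $\theta$, replaying the tests of step 4 in order computes $\lambda(\theta)$ in polynomial time. The left side of (1) is nonincreasing in $q(x)$ and is at most one at $q(x)=2^b$. Binary search therefore computes the integer $q(x)/\tau$. Theorem 1 implements steps 1, 3 and 4.

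**Good events.** Take $K,L=O\big(B^2\eta^{-2}(n+d+b+\log(J/\eta\gamma))\big)$ with a large enough constant. Samples are fresh, so Hoeffding's inequality applies conditionally on everything drawn earlier. By a union bound, with probability at least $1-\gamma$, all calls to Theorem 1 succeed and the following hold in every iteration.

- (G1) For every $x$ and every multiple $v$ of $\tau$ in $(0,2^b]$, the average of $\min\{u_{\theta_j}(x)/v,B\}$ is within $\eta$ of its mean under $W$.
- (G2) For every $\theta$, the average of $r_\theta(y_i)$ is within $\eta$ of $R_\theta:=\mathbb E_Q\,r_\theta$.

Assume these events. Since $\eta\le1/20$, step 3 returns only if $M\le1+9\eta$, and it continues only if $M>1+8\eta$.

**The levels remain lower bounds.** We claim that

$$(1+\eta)^{\lambda(\theta)}\le\max\{1,Z_\theta\}\quad\text{for all }\theta.\tag{4}$$

This holds initially. If step 4 raises $\lambda(\theta)$, then $R_\theta\ge1-5\eta$ by (G2). Just before the increase,

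$$Z_\theta(1+\eta)^{-\lambda(\theta)}=\sum_xu_\theta(x)\ge\sum_xq(x)r_\theta(x)=MR_\theta\ge(1+8\eta)(1-5\eta)\ge1+\eta.$$

So (4) is preserved. As $Z_\theta\le2^{n+b}$ and $\log(1+\eta)\ge\eta$, it follows that $\lambda(\theta)\le(n+b)/\eta$.

**Each continuing iteration makes progress.** For every $x\in\mathcal X$,

$$\frac1K\sum_j\min\{u_{\theta_j}(x),Bq(x)\}\ge q(x)-\tau.$$

This is trivial if $q(x)=\tau$. Otherwise it holds because $q(x)-\tau$ violates (1). Dividing by $q(x)$ and using (G1) gives $\mathbb E_W\,r_\theta(x)\ge1-\eta-\tau/q(x)$. Averaging over $x\sim Q$ and using $M>1$,

$$\mathbb E_WR_\theta\ge1-\eta-\tau|\mathcal X|/M\ge1-2\eta.$$

Since $R_\theta\le B$, the set $\{\theta:R_\theta\ge1-3\eta\}$ has $W$-measure at least $\eta/B$. By (G2), step 4 raises the level of each of its members. Thus $\mathbb E_W\lambda$ grows by at least $\eta/B$. This can happen at most $J$ times, so the algorithm returns at step 3.

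**The output.** Part (i) follows from $q\ge\tau$ and $M\le1+9\eta$. Part (ii) follows from (1) and (G1). For (iii), inequality (4) gives $u_\theta\ge P_\theta$, and $q\le(1+9\eta)Q$. $\square$

Even outside the good events, $\tau\le q\le2^b$. Hence the output always satisfies

$$Q(x)\ge\tau2^{-n-b}\quad\text{on }\mathcal X.\tag{5}$$

### A.3. Proof of Theorem 2

Let $r^t$ be the ratio function of round $t$, and let

$$V_t(\theta)=\prod_{i\le t}\big(1-\alpha+\alpha r^i_\theta(x_i)\big),$$

so that $W_{t+1}\propto V_t$. Each factor is computed from the numbers stored in its own round. Circuit sizes therefore add across rounds. For every $\theta$, the denominator of the factor of round $i$ divides $a(20T+1)^{J+1}q(x_i)/\tau$, where $q$ is the function returned in that round. Thus Theorem 1 applies to $W_{t+1}$, and the total time is polynomial.

Apply Lemma 2 in each round with failure probability $\gamma/T$. Its conclusions hold for all $x$, so adaptive data cause no difficulty. By (ii),

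$$\sum_\theta V_t(\theta)\le(1+\alpha\eta)\sum_\theta V_{t-1}(\theta).$$

Hence $V_T(\theta)\le2^d(1+\alpha\eta)^T$ for every $\theta$.

Write $\rho_t=P_\theta(x_t\mid s_t)/Q_t(x_t)$. By (iii), the factor of round $t$ is at least $e^{\psi(\rho_t)}/(1+9\eta)$. Therefore $\sum_t\psi(\rho_t)\le d\ln2+10\eta T$, which is (2).

If $B\ge36T$, part (i) gives $\rho_t\le2^n(20T+9)\le2^nB$. Lemma 1 with $m=n$ now turns (2) into (3). $\square$

### A.4. Proof of Theorem 3

The pair $(s,\widehat Q)$ has the law of $(s_t,Q_t)$ for uniform $t$. Given this pair, $x_t$ has law $D_{s_t}$. For any $\theta$ of finite KL risk, the excess risk is therefore $\frac1T\mathbb E\sum_t\ln\rho_t$. On the good event we use (3). By (5), the bad event contributes at most $\gamma T(2n+b+\ln20T)\le1$ to the expected sum. This proves the first bound.

For the second, write $D,P,Q$ for the three distributions in one round. On $\mathcal X$, put $f=(P-Q)/(P+Q)\in[-1,1]$. With $\alpha=1/2$ and $B=5$ we have $\psi(P/Q)\ge f$. For $P/Q\le5$ this is $\ln y\ge1-1/y$, and otherwise it follows from $\ln3>1$. By (2), if $\gamma\le1/(2T)$,

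$$\mathbb E\sum_tf_t(x_t)\le d+1.$$

It remains to show that

$$H^2(D,Q)\le42H^2(D,P)+8\,\mathbb E_Df.\tag{6}$$

This is immediate if $P\equiv0$. Otherwise let $h=H(D,P)$ and $\Delta=\sum(P-Q)^2/(P+Q)$. Then

$$\mathbb E_Pf=\Delta/2,\qquad\mathbb E_Pf^2\le\Delta,\qquad H^2(P,Q)\le\Delta.$$

Write $D-P=2\sqrt P(\sqrt D-\sqrt P)+(\sqrt D-\sqrt P)^2$. By Cauchy–Schwarz,

$$\mathbb E_Df\ge\Delta/2-2h\sqrt\Delta-h^2\ge\Delta/4-5h^2.$$

Finally $H^2(D,Q)\le2h^2+2\Delta$, which gives (6). $\square$

### A.5. Proof of Theorem 4

Assume $OPT>-\infty$, and let $\theta^*$ attain it. Candidates have polynomial length, and feasibility can be checked in polynomial time. The objective is proportional to $\prod_ig_{k+1}(x_i)$, whose possible values have a common denominator of polynomial length. Binary search with the NP oracle finds a maximizer.

For polynomial $L$, Hoeffding's inequality and a union bound give the following with probability $1-\gamma$. In every iteration sampling succeeds, and every candidate's sample mean is within $\eta$ of $\mathbb E_{Q_k}r$. Assume this event.

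Let $M_k=\sum_xg_k(x)$. The chosen candidate has $\mathbb E_{Q_k}r\le1+2\eta$. Since $g_{k+1}=(1-\alpha+\alpha r)g_k$, we get $M_{k+1}\le(1+2\alpha\eta)M_k$. Using $\alpha\le1/3$ and $\eta\le1/9$,

$$Q_{k+1}\ge\frac{1-\alpha}{1+2\alpha\eta}\,Q_k\ge e^{-2\alpha}Q_k.$$

For $k<k_*$ this gives $Q_k\ge2^{-n}(\varepsilon/n)^2$ on $\mathcal X$. Hence $\rho:=P_{\theta^*}/Q_k\le2^nB$.

On $\mathcal X$ we have $2^{-k}\le g_k\le B^k$, so $M_k/Z_{\theta^*}\in[2^{-(k+n+b)},2^nB^k]$. Round this number down to an allowed value $c$. The candidate $(\theta^*,c)$ has a ratio $r^*$ with

$$(1-\eta)\min\{\rho,B\}\le r^*\le\rho.$$

It is feasible because $\mathbb E_{Q_k}\rho=1$. By maximality and Lemma 1,

$$l(Q_{k+1})-l(Q_k)\ge\frac1N\sum_i\psi(\rho(x_i))+\ln(1-\eta)-2\alpha\eta\ge\alpha\,(OPT-l(Q_k))-3\eta.$$

The initial gap is at most $n\ln2$, and $3\eta/\alpha\le\varepsilon$. Iterating proves the theorem. $\square$

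## B. Proofs of the Lower Bounds

### B.1. Hiding a Row from the Solver

The *total width* of a run is the sum of the widths of its queries. A run *touches* a row if one of the terms returned to it mentions that row.

**Lemma 3.** *Let $w,w'$ be random tables that agree outside a random row $\theta^*$. Assume that:*

*(a) given $(w,\theta^*)$, each entry of $w'$ differs from that of $w$ with probability at most $p$;*

*(b) $\mathbb E\max_\theta\Pr[\theta^*=\theta\mid w']\le\nu$.*

*Fix a deterministic algorithm of total width at most $U\le1/(2p)$. Its run on $w$ touches $\theta^*$ with probability at most $2U\nu$. Its transcripts on $w$ and $w'$ differ with probability at most $3U\nu$.*

*Proof.* Let $E$ and $E'$ be the events that the runs on $w$ and $w'$ touch $\theta^*$. The run on $w'$ touches at most $U$ rows, all determined by $w'$. So $\Pr[E']\le U\nu$.

Order the answer "none" after all terms. If the transcripts differ, consider the first query with different answers. The earlier of the two answers is a term that is true in one table and false in the other. It must mention $\theta^*$, so $E\cup E'$ occurs.

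Let $F$ be the event that $w'$ agrees with $w$ on every entry mentioned in the answers on $w$. By (a), $\Pr[F\mid w,\theta^*]\ge1-pU\ge1/2$.

We claim that $E\cap F\subseteq E'$. This is clear if the transcripts agree. Otherwise, at the first difference, the answer on $w$ is "none" or a term that is also true in $w'$. The answer on $w'$ is then the earlier one, and it mentions $\theta^*$.

Since $E$ is determined by $(w,\theta^*)$, we obtain $\Pr[E]\le2\Pr[E']$. Both claims follow. $\square$

For Sections B.2 and B.3, set

$$U=3S^2,\qquad p=\frac1{2U},\qquad k=\left\lfloor\frac{d}{2\log(1/p)}\right\rfloor.$$

Let $w^0$ have independent Bernoulli$(p)$ entries. To *plant* a set $A\subseteq\{0,1\}^n$, choose $\theta^*$ uniformly and replace row $\theta^*$ of $w^0$ by $\mathbf 1_A$. Call the result $w$.

**Lemma 4.** *Let $d\ge C\log S$. Fix $A$ with $|A|\le k$ and an algorithm of total width at most $U$, which may depend on $A$. Its transcripts on $w$ and $w^0$ are within total variation distance $2^{-d/4}$. Its run on $w$ touches $\theta^*$ with probability at most $2^{-d/4}$.*

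*Proof.* Condition on the algorithm's coins. Obtain $w'$ from $w^0$ by setting the entries of row $\theta^*$ on $A$ to one. Condition (a) of Lemma 3 holds.

Let $Y(\omega)$ be the number of rows of a table $\omega$ that equal one on all of $A$. Then $Y(w^0)$ is binomial with mean $\mu=2^dp^{|A|}\ge2^{d/2}$, and

$$\Pr[w'=\omega,\ \theta^*=\theta]=\Pr[w^0=\omega]\cdot\mathbf 1\{\omega_\theta=1\text{ on }A\}/\mu.$$

Maximizing over $\theta$ and summing over $\omega$ gives (b) with $\nu=1/\mu$. Summing over $\theta$ instead gives

$$\mathrm{TV}(w',w^0)=\tfrac12\,\mathbb E\,|Y(w^0)/\mu-1|\le\tfrac12\mu^{-1/2}.$$

By Lemma 3, both quantities in the statement are at most $3U/\mu+\frac12\mu^{-1/2}\le2^{-d/4}$. $\square$

### B.2. Proof of Theorem 5

**The instance.** Let $\xi_0=0^n$. Draw distinct $\xi_1,\dots,\xi_k\ne\xi_0$ uniformly and plant them. Then overwrite column $\xi_0$ with the constant $2T-k$, in both $w$ and $w^0$. Queries to the overwritten tables can be simulated on the original ones, so Lemma 4 still applies.

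Now $P_{\theta^*}(\xi_i)=1/(2T)$ for $1\le i\le k$. The data are $\xi_{I_1},\dots,\xi_{I_T}$, where the indices are independent of the points and the tables.

Fix $i\ge1$. With probability $(1-\frac1{2T})^T\ge\frac12$, no index equals $i$. Condition on such indices and on the points $\xi_j$ for $j\ne i$. Then $\xi_i$ is uniform on the set $\Omega$ of remaining points, and $|\Omega|=2^n-k\ge2^{n-1}$. If the learner is run on the same data with table $w^0$, its output is independent of $\xi_i$.

**Scorers.** Draw $x'$ uniformly from $\Omega$, independently of everything else. Run the learner, evaluate $g(\xi_i)$ and $g(x')$, and test whether $g(x')\ge g(\xi_i)$. This procedure has total width at most $U$.

On $w^0$ the test passes with probability at least $1/2$, by symmetry. Apply Lemma 4 for each value of $(\xi_i,x')$. On $w$ the test then passes with probability at least $1/2-2^{-d/4}\ge7/16$.

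Let $\beta$ be the fraction of $x\in\Omega$ with $g(x)\ge g(\xi_i)$ on $w$. Then $\mathbb E\beta\ge7/16$, so $\Pr[\beta\ge1/4]\ge1/4$. When $\beta\ge1/4$ we have $Q(\xi_i)\le4/|\Omega|\le2^{3-n}$. Removing the conditioning and using $-\ln Q\ge0$,

$$\mathbb E[-\ln Q(\xi_i)]\ge\tfrac18(n-3)\ln2.$$

**Generators.** Run the learner and then its generator once. On $w^0$ the output equals $\xi_i$ with probability at most $2^{1-n}$. On $w$, Lemma 4 bounds the conditional mean of $Q(\xi_i)$ by $2^{1-n}+2^{-d/4}$. Applying Jensen's inequality and removing the conditioning,

$$\mathbb E[-\ln Q(\xi_i)]\ge\tfrac12\big(\min\{n-1,d/4\}-1\big)\ln2.$$

**Summing.** Every term of $\mathrm{KL}(P\|Q)=\sum_x(P\ln\frac PQ-P+Q)$ is nonnegative. Keeping only the planted points,

$$\mathrm{KL}(P_{\theta^*}\|Q)\ge\frac1{2T}\sum_{i=1}^k\big(-\ln Q(\xi_i)-\ln(2T)-1\big).$$

Since $T\le S$ and $n,d\ge C\log S$, the terms $\ln(2T)+1$ remove at most half of each bound above. Also $k=\Omega(d/\log S)$. Both lower bounds hold on average over the construction, and hence for some table and some $\theta^*$.

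**Attainment.** Theorem 1 relativizes. So Algorithm 1 is an $S$-bounded learner with $B=\lceil S^{c'}\rceil$, for a small absolute constant $c'$ and $S\ge(ndbT)^C$. Its output is a scorer, and Theorem 3 gives the first rate. Sampling from this scorer gives the second rate when $n\le d$. Here a sampling failure probability of $\eta$ costs at most $2\eta$ per round.

If $d<n$, use $a=\lceil2+2d/\log B\rceil$. With probability $1-\eta$ generate from $Q_t$. Otherwise generate from $P_\theta$ for a uniform $\theta$, or from $Q_t$ if $Z_\theta=0$. For this mixture, the likelihood ratio of any comparator is at most $\min\{\rho_t,2^dB\}/(1-\eta)$. Lemma 1 with $m=d$ and inequality (2) give regret $O(d+d^2/\log B)$. The conversion to risk is as in Section A.4. $\square$

### B.3. Proof of Theorem 6

(a) Given a formula $\exists\theta\,\forall y\,\varphi(\theta,y)$, let structures be pairs $(z,y)$ with $z\in\{0,1\}$. The only data point is $o=(0,0\cdots0)$. Put $w_\theta(o)=1$, put $w_\theta(1,y)=2$ when $\varphi(\theta,y)$ is false, and give all other structures weight zero.

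A witness $\theta$ has $l(P_\theta)=0$. Every other $\theta$ has $l(P_\theta)\le-\ln3<-1$. If the formula is true, the assumed algorithm finds a witness with probability $2/3$. One more NP query verifies it.

(b) Plant a single fixed point $\xi$, and let $\xi$ be the data. Then $OPT=0$. Make the learner read one entry in each row that it outputs. Its total width is at most $S^2+R\le U$. By Lemma 4, it outputs $\theta^*$ with probability at most $1/4$.

Choose $c$ so that $p^R\ge2^{-n/2}$. Fix $R$ rows of $w^0$ and condition on their entries at $\xi$. Each other column agrees with column $\xi$ on these rows with probability at least $p^R$, independently. By Chernoff's bound, fewer than $2^{n/2-2}$ columns agree with probability at most $\exp(-2^{n/2-4})$.

There are at most $2^{dR}$ choices of rows, and $dR\le S^2\le2^{2n/C}$. So with probability at least $3/4$, every choice has at least $2^{n/2-2}$ agreeing columns.

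When this holds and $\theta^*$ is not output, $Q$ gives each of these columns the same probability as $\xi$. Thus $-l(Q)\ge(n/2-2)\ln2\ge n/4$ with probability at least $1/2$. Averaging fixes a table. $\square$

### B.4. Proof of Theorem 7

Put $U=2S^2$, $m=\lceil\log(2U)\rceil$ and $p=2^{-m}$. Let $A\subseteq\{0,1\}^{n-m}\times\{0,1\}^m$ be the graph of a uniformly random function. Seeds are pairs $(x,z)\in\{0,1\}^n\times\{0,1\}^m$. Draw independent uniform keys $\pi_\theta(x)\in\{0,1\}^m$ and define

$$G'_\theta(x,z)=\begin{cases}x&\text{if }z=\pi_\theta(x),\\ \bot&\text{otherwise.}\end{cases}$$

Choose $\theta^*$ uniformly. Obtain $G$ from $G'$ by setting $G_{\theta^*}(x,z)=\bot$ for all $x\notin A$. Then $P_{\theta^*}$ is uniform on $A$, and every validity rate is at least $2^{-2m}\ge1/(64S^4)$.

Run the learner and then its generator once, for total width at most $U$. Condition on $A$, the data and all coins. Given $(G,\theta^*)$, the keys $\pi_{\theta^*}(x)$ for $x\notin A$ are uniform, so condition (a) of Lemma 3 holds. The table $G'$ is independent of $\theta^*$, so (b) holds with $\nu=2^{-d}$. The outputs on $G$ and $G'$ therefore differ with probability at most $3U2^{-d}$.

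Now remove the conditioning. Let $A'$ be the set of points of $A$ that do not occur in the data. On $G'$, the output is independent of the values of the random function at unseen arguments. It lies in $A'$ with probability at most $2^{-m}$. On the other hand, $P_{\theta^*}(A')\ge1-T2^{m-n}$. Hence, on $G$,

$$\mathbb E\,\mathrm{TV}(P_{\theta^*},Q)\ge1-T2^{m-n}-2^{-m}-3U2^{-d}\ge1-1/S.$$

Averaging fixes $G$ and $\theta^*$. $\square$
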